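# On Sampling from Product Distributions under Symmetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent with a common density $F$ on $[-1,1]$, where $\log F$ is Lipschitz. Suppose we learn that they satisfy symmetric linear constraints $|a\cdot X|\le T$. Each tolerance $T$ is either a number or a further random variable whose logarithm has a log-concave prior. We determine for which $F$ the constrained distribution can be sampled, and its normalizing constant approximated, in polynomial time. Both are possible if $F$ is even and the distribution function of $\log|X_1|$ is log-concave. For every other $F$ both tasks are NP-hard, by a reduction that uses random tolerances. The algorithm works inside any origin-symmetric convex body. It covers products of Cauchy, Student and $e^{-|x|^p}$ densities, whose distance from log-concavity can grow linearly with $n$. Its analysis uses the logarithmic Brunn–Minkowski inequality, which we cite from a 2026 preprint.

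**Keywords:** sampling, heavy tails, slice sampler, dichotomy

## 1 Introduction

Suppose we own several clocks. Each has an error that is usually small, occasionally large, and as likely to be positive as negative. On comparing two of them we find that they agree to within a second, which gives the constraint $|X-Y|\le 1$ on their errors. After many such comparisons, what should we believe about the errors?

The same pattern appears in other settings. In surveying, the errors around a loop that closes must nearly cancel. In sensor calibration, the errors of sensors that agree must be close. Often we do not know exactly how close, so the tolerance is itself a random variable, with a prior such as the log-normal.

In these examples the constraints are unchanged when all errors change sign. The usual priors for errors with outliers, such as the Cauchy and Student distributions, are not log-concave. Huang and Kannan [13] asked which priors can be sampled under linear constraints. They showed, under a standard complexity assumption, that even product priors can be hard when their *total* distance from log-concavity is slightly more than logarithmic. A product of $n$ Cauchy densities is far past that point. This leads to our question: *Which priors can be sampled in polynomial time when the constraints are symmetric?*

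**Model and definition.** There are variables $X_1,\dots,X_n$ with prior density $F$, and positive variables $T_1,T_2,\dots$ called *tolerances*. All are independent under the prior. Each $\log T_g$ has a log-concave density, as it does for log-normal, gamma and power-law tolerances. A *symmetric constraint* has one of the forms
$$a\cdot X=0,\qquad |a\cdot X|\le c,\qquad |a\cdot X|\le T_g,$$
with $a$ and $c>0$ rational. Several constraints may share a tolerance.

The constrained distribution is the prior density restricted to the feasible set and divided by its integral $Z$. If there are equations, we integrate over the subspace they define.

**Lipschitz condition.** For the classification we fix a density $F$ on $[-1,1]$ and assume, as in [1, 13], that $\log F$ is Lipschitz there. The algorithm does not need this assumption.

**Scale-concavity.** We call a density $F$ *scale-concave* if it is even, is nonincreasing on $(0,\infty)$, and
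$$u\longmapsto \log \Pr_{X\sim F}\big[\,|X|\le e^u\,\big]\quad\text{is concave.}\tag{1}$$
Even log-concave densities are scale-concave. So are the Cauchy and Student densities, the densities proportional to $e^{-|x|^p}$ for all $p>0$, and their symmetric truncations. Section 3.1 verifies this.

**Problem statement.** The problem $\mathrm{SYM}(F)$ has two versions. The sampling version asks for a sample of $(X,T)$ within total variation distance $\epsilon$ of the constrained distribution. The integration version asks for $Z$ within a factor $1+\epsilon$, with probability at least $3/4$.

The size of an instance is the bit length of its description plus a number $\ell$ with $\Pr[T_g\ge 2^{-\ell}]\ge 2^{-\ell}$ for all $g$. Algorithms use real arithmetic. They may evaluate and invert the monotone functions $F|_{(0,\infty)}$ and $t\mapsto\Pr[T_g\ge t]$.

**Related work.** Dyer, Frieze and Kannan [9] showed how to sample a convex body. Applegate and Kannan [1] handled densities whose logarithm violates the concavity inequality by at most $\beta$, at an extra cost $e^{O(\beta)}$. Huang and Kannan [13] proved that $\beta=\omega(\log n)$ is hard in general, and that $\beta=\omega(\log n\log\log n)$ is hard for product distributions, unless 3SAT has subexponential randomized algorithms.

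Other algorithms go beyond log-concavity under different hypotheses. Chandrasekaran, Deshpande and Vempala [5] treat harmonic-concave densities. These include the rotation-invariant Cauchy density but not a product of many Cauchy densities. There are also samplers for star-shaped bodies with a large kernel [4], and for nonconvex sets assumed to have good isoperimetry [21]. Montanari and Wu [16] decompose sparse regression posteriors using a log-concave latent variable, under conditions on the design matrix. We know of no earlier polynomial-time sampler for independent Cauchy variables conditioned on an arbitrary symmetric polytope.

Our geometric tools come from work on dilates of symmetric convex sets. The B-theorem of Cordero-Erausquin, Fradelizi and Maurey [6] concerns Gaussian measure. Eskenazis, Nayar and Tkocz [11] extended it to certain Gaussian mixtures. Cordero-Erausquin and Rotem [7] extended it to decreasing radial densities that are log-concave in the logarithm of the radius. Saroglou [20] showed that the version for cubes is equivalent to the logarithmic Brunn–Minkowski conjecture of [2]. That conjecture is proved in the preprint [17], which reports a Lean formalization.

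The chain we analyze is the product slice sampler [8, 10]. For quantitative results on slice sampling with a single level variable, see [18].

**Our results.** We show that $\mathrm{SYM}(F)$ is solvable in polynomial time if $F$ is scale-concave. The algorithm also allows unequal priors, vector-valued variables with radial priors, and an arbitrary symmetric convex body. It needs no bound on the distance from log-concavity. This is the only part of the paper that relies on [17]. (Section 3.1)

We then show that $\mathrm{SYM}(F)$ is NP-hard for every other $F$ satisfying the Lipschitz condition. The reduction uses power-law tolerances. (Section 3.2)

When all tolerances are fixed numbers we prove a weaker converse: the problem is NP-hard for even unimodal priors given as part of the input. (Section 3.3)

## 2 Warm-up: Cauchy Priors

A Cauchy variable can be written as $X_i=e^{U_i}G_i$. Here $G_i$ is standard Gaussian, and $U_i$ is independent of it with the log-concave density $\rho(u)\propto\exp(-u-e^{-2u}/2)$.

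Condition on $X\in K$, where $K$ is symmetric and convex. The density of $U$ becomes proportional to
$$\prod_i\rho(u_i)\cdot\Pr\big[G\in \mathrm{diag}(e^{-u})K\big].$$
The B-theorem says that the last factor is log-concave in $u$; this is the mechanism used in [11]. Given $U$, the vector $X$ is a Gaussian restricted to $K$. So the problem splits into two log-concave problems: first choose the scales, and then choose the point.

A general scale-concave density is a mixture of uniform densities on intervals $[-e^u,e^u]$, and the mixing law need not be log-concave. For example, take $F$ proportional to $1$ for $|x|\le1$, to $\frac12|x|^{-1/2}$ for $1<|x|\le 4$, and to $0$ beyond. Its mixing law has two atoms with a density between them.

We will make up for this with a second property of symmetric bodies. Stretching one interval by a factor $e^s$ increases the feasible volume by a factor of at most $e^s$.

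## 3 General Case

**Theorem 1.** *Let $F$ be a density on $[-1,1]$ with $\log F$ Lipschitz.*

1. *If $F$ is even and satisfies (1), then both versions of $\mathrm{SYM}(F)$ are solvable in randomized polynomial time. The dependence on the error is polynomial in $\log(1/\epsilon)$ for sampling and in $1/\epsilon$ for integration.*
2. *Otherwise, a randomized polynomial-time algorithm for either version with $\epsilon=1/4$ implies $\mathrm{NP}=\mathrm{RP}$.*

### 3.1 Scale-Concave Priors

We prove a more general statement than part 1. A *profile* is a nonincreasing left-continuous function $\psi:(0,\infty)\to[0,1]$ that is not identically zero. For an integer $k\ge1$ put
$$M(t)=\int_0^t\psi(s)s^{k-1}ds,\qquad H(t)=\frac{t^k\psi(t)}{kM(t)}\in[0,1].$$
We say that $\psi$ is *scale-concave of order $k$* if $\log M(e^u)$ is concave. Equivalently, $H$ is nonincreasing.

The *rank* of a seminorm is the codimension of its kernel. We write $B$ for the Euclidean unit ball.

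**Theorem 2.** *Let $K=-K\subset\mathbb R^n$ be a convex body. For $1\le j\le m$, let $\|\cdot\|_j$ be a seminorm of rank at most $k_j\le n$, and let $\psi_j$ be scale-concave of order $k_j$. Suppose that, for some $\ell\ge1$,*
$$2^{-\ell}B\subseteq K\subseteq 2^\ell B,\qquad 2^{-\ell}\le\max_{x\in B}\|x\|_j\le2^\ell,\qquad \psi_j(2^{-\ell})\ge2^{-\ell}.$$
*Assume oracles for membership in $K$, for the seminorms, and for the profiles and their generalized inverses. Put*
$$f(x)=\mathbf 1_K(x)\prod_{j=1}^m\psi_j(\|x\|_j).$$
*Then the distribution with density proportional to $f$ can be sampled within total variation distance $\epsilon$ in time $\mathrm{poly}(n,m,\ell,\log\frac1\epsilon)$. Its normalizing constant can be approximated within a factor $1+\epsilon$, with probability at least $3/4$, in time $\mathrm{poly}(n,m,\ell,\frac1\epsilon)$.*

**High-level sketch of the approach.** We write each factor as the probability that a random threshold exceeds $\|x\|_j$. The sampler alternates between the thresholds and the point.

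As a function of the logarithms of the thresholds, the log-volume of the feasible body is concave with slopes in $[0,1]$ (Lemma 1). Scale-concavity gives a one-dimensional inequality for every function of this kind (Lemma 2). From it we obtain a Poincaré inequality for the thresholds (Lemma 3), and then a conductance bound for the sampler (Lemma 4).

We use Prékopa's theorem [19] throughout: marginals and convolutions of log-concave functions are log-concave.

**Fact 1.** *(a) If $\log\psi(e^u)$ is concave, then $\psi$ is scale-concave of every order.*

*(b) If $\psi$ is scale-concave of order $k$, $r<R$ and $\psi(r)>0$, then so is $\min(\psi,\psi(r))\mathbf 1_{(0,R]}$.*

*Proof.* For (a), $M(e^u)=\int_{-\infty}^u\psi(e^s)e^{ks}ds$ is log-concave by Prékopa's theorem.

For (b), the new function $H$ equals $1$ on $(0,r]$ and $0$ beyond $R$. In between it equals $H\cdot M/(M-c)$, where $c=M(r)-\psi(r)r^k/k\ge0$. This is a product of nonnegative nonincreasing functions, and it lies in $[0,1]$. ∎

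Part (a) covers the examples in the introduction, since $\log(1+ce^{2u})$, $e^{pu}$, and $\varphi(e^u)$ for convex nondecreasing $\varphi$ are all convex in $u$.

**The geometry of the thresholds.** Let $\mathcal W$ be the class of concave functions $w:\mathbb R^m\to\mathbb R$ with $0\le w(u+se_j)-w(u)\le s$ for all $u$, $j$ and $s\ge0$. Define
$$K(u)=\{x\in K:\ \|x\|_j\le e^{u_j/k_j}\text{ for all }j\}.$$

We need the *logarithmic Brunn–Minkowski inequality* [17, Theorem 1.1]. If $K_0,K_1$ are origin-symmetric convex bodies with support functions $h_0,h_1$, and $0\le\lambda\le1$, then
$$\mathrm{vol}\{x:\ \theta\cdot x\le h_0(\theta)^{1-\lambda}h_1(\theta)^\lambda\text{ for all }\theta\ne0\}\ \ge\ \mathrm{vol}(K_0)^{1-\lambda}\,\mathrm{vol}(K_1)^\lambda.\tag{2}$$

**Lemma 1.** *The function $w(u)=\log\mathrm{vol}\,K(u)$ belongs to $\mathcal W$.*

*Proof.* Concavity is a standard consequence of (2); compare [20]. Take $K_0=K(u)$ and $K_1=K(u')$. The set in (2) lies in $K$, because $h_0$ and $h_1$ are at most the support function of $K$.

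If $|\theta\cdot y|\le\|y\|_j$ for all $y$, then $h_0(\theta)\le e^{u_j/k_j}$ and $h_1(\theta)\le e^{u'_j/k_j}$. Also $\|x\|_j$ is the supremum of $\theta\cdot x$ over such $\theta$. Hence the set in (2) lies in $K((1-\lambda)u+\lambda u')$, and $w$ is concave.

Clearly $w$ is nondecreasing. For the upper bound on the slope, delete the $j$th constraint. Let $q$ be the marginal of the indicator of the remaining body on $(\ker\|\cdot\|_j)^\perp$. It is even and log-concave, so $q(\tau y)\le q(y)$ for $\tau\ge1$. Therefore
$$\int_{\|y\|_j\le\tau t}q(y)\,dy\le\tau^{k_j}\int_{\|y\|_j\le t}q(y)\,dy.$$
Take $t=e^{u_j/k_j}$ and $\tau=e^{s/k_j}$. ∎

**A one-dimensional inequality.** Call a probability measure $\nu$ on $\mathbb R$ *admissible* if the function
$$G_\nu(u)=\int_{-\infty}^u e^s\,\nu([s,\infty))\,ds=\int e^{\min(u,z)}\,\nu(dz)$$
is log-concave. Suppose $\psi(t)=\Pr[S\ge t]$ and $\nu$ is the law of $k\log S$. Then $G_\nu(u)=kM(e^{u/k})$. So $\nu$ is admissible exactly when $\psi$ is scale-concave of order $k$.

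The next lemma is the main step. When $\rho$ is log-concave it follows from the usual Bochner identity. Here $\rho$ may have many modes.

**Lemma 2.** *Let $\nu$ be admissible, with a smooth positive density $\rho$. Let $C$ be smooth and concave with $0\le C'\le1$, and put $p=e^C\rho$. Then every $\xi\in C_c^\infty(\mathbb R)$ satisfies*
$$\int\frac{\big((p\xi)'\big)^2}{p}\ \ge\ \int(-C'')\,\xi^2p.$$

*Proof.* Write $G_\nu=e^L$ and $h=L'$. Then $h'\le0$ and $\nu([u,\infty))=e^{L-u}h$. The tail of $\nu$ is positive and strictly decreasing, so $0<h<1$. Differentiating the tail gives $\rho=e^{L-u}\big(h(1-h)-h'\big)$. Put
$$a=C',\qquad b=h(1-h),\qquad q=e^{L+C-u},\qquad s=q'/q=a+h-1.$$
Then $p=q(b-h')\ge qb$. Define $\sigma=s/(qb)$. We have
$$\sigma'=\frac{a'+h'}{qb}-\frac{s^2}{qb}-\frac{s(1-2h)h'}{qb^2},\qquad \sigma^2p=\frac{s^2}{qb}-\frac{s^2h'}{qb^2}.$$
Moreover,
$$b-s(1-2h)-s^2=h(1-h)-(a+h-1)(a-h)=a(1-a).$$
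Since $a'\le0$, $h'\le0$ and $0\le a\le1$, it follows that
$$\sigma'+\sigma^2p=\frac{a'}{qb}+\frac{a(1-a)\,h'}{qb^2}\ \le\ \frac{a'}{p}.$$
Now set $J=p\xi$ and integrate by parts:
$$0\le\int\frac{(J'-\sigma pJ)^2}{p}=\int\frac{J'^2}{p}+\int(\sigma'+\sigma^2p)J^2\le\int\frac{J'^2}{p}+\int a'\xi^2p.\qquad∎$$

**A Poincaré inequality.** We pass to $m$ dimensions by the $L^2$ proof of the Brascamp–Lieb inequality [3], in the form used in [6]. Treating the diagonal terms by a separate one-dimensional estimate is an idea of Helffer [12].

**Lemma 3.** *Let $\nu_1,\dots,\nu_m$ be admissible, each supported in an interval of length $D\ge1$. Let $w\in\mathcal W$, and let $\mu$ be the probability measure proportional to $e^{w(u)}\prod_j\nu_j(du_j)$. Then every bounded smooth $g$ with bounded gradient satisfies*
$$\mathrm{Var}_\mu\, g\le14\,mD^2\int|\nabla g|^2d\mu.$$

*Proof.* **Step 1: a smooth version.** Assume for now that the $\nu_j$ are admissible with smooth positive densities and Gaussian tails. Assume also that $w\in\mathcal W$ is smooth and $-\nabla^2w\succeq\mathrm{diag}(\kappa_j(u_j))$, with each $\kappa_j$ positive and continuous.

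Let $P$ be the density of $\mu$. Put $\delta_j\xi=\partial_j(P\xi)/P$ and $\mathcal L\phi=\sum_j\delta_j\phi_j$. Subscripts on $\phi$, $g$ and $w$ denote partial derivatives.

Let $\phi\in C_c^\infty(\mathbb R^m)$. For $i\ne j$ we have $\partial_i\delta_j\phi_j=\delta_j\phi_{ij}+w_{ij}\phi_j$. Two integrations by parts give
$$\int(\delta_i\phi_i)(\delta_j\phi_j)\,d\mu=\int(\phi_{ij}^2-w_{ij}\phi_i\phi_j)\,d\mu.$$
Lemma 2, applied on each line parallel to $e_i$, gives
$$\int(\delta_i\phi_i)^2d\mu\ge-\int w_{ii}\phi_i^2\,d\mu.$$
Summing over $i$ and $j$, we obtain $\int(\mathcal L\phi)^2d\mu\ge\int\sum_j\kappa_j\phi_j^2\,d\mu$.

Subtract a constant so that $g$ has mean zero. In $L^2(\mu)$,
$$\|g\|^2-\|g+\mathcal L\phi\|^2=2\int\nabla g\cdot\nabla\phi\,d\mu-\int(\mathcal L\phi)^2d\mu\le\int\sum_j\frac{g_j^2}{\kappa_j}\,d\mu.$$

The functions $\mathcal L\phi$ are dense among the mean-zero functions in $L^2(\mu)$. Indeed, a function $v$ orthogonal to all of them is smooth by elliptic regularity, and $\mathcal Lv=0$. Hence $\int|\nabla(\chi v)|^2d\mu=\int v^2|\nabla\chi|^2d\mu$ for every smooth cutoff $\chi$. Letting the cutoffs expand shows that $v$ is constant. We conclude that
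$$\mathrm{Var}_\mu\, g\le\int\sum_j\frac{g_j^2}{\kappa_j}\,d\mu.\tag{3}$$

**Step 2: adding curvature.** Return to the hypotheses of the lemma. Let $z_j$ be the midpoint of the $j$th interval, and put
$$c_j(t)=-D\log\big(1+e^{-(t-z_j)/D}\big),\qquad \eta=\frac1{mD},\qquad \tilde w(u)=(1-\eta)w(u)+\eta\sum_jc_j(u_j).$$
Each $c_j$ is concave with slope in $(0,1)$, so $\tilde w\in\mathcal W$. Let $\kappa_j=-\eta c_j''$. Then $1/\kappa_j$ grows at most exponentially, and it is at most $5mD^2$ on the $j$th interval.

Convolve $w$ and each $\nu_j$ with a centered Gaussian of variance $\tau^2$. This preserves $\mathcal W$. It also preserves admissibility: for a standard Gaussian $\gamma$, the new function $G$ is $\mathbf E[e^{\tau\gamma}G_{\nu_j}(u-\tau\gamma)]$, a convolution of log-concave functions. So (3) holds for the smoothed measures, with $\tilde w$ formed from the smoothed $w$.

Let $\tau\to0$. The integrands converge locally uniformly and grow at most exponentially, and the $\nu_j$ have compact support. By dominated convergence, the measure $\tilde\mu\propto e^{\tilde w}\prod_j\nu_j$ satisfies
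$$\mathrm{Var}_{\tilde\mu}\,g\le5mD^2\int|\nabla g|^2d\tilde\mu.$$
On the product of the intervals, $\tilde w-w$ oscillates by at most $\eta mD=1$. Since $\mathrm{Var}\,g=\min_c\mathbf E(g-c)^2$, replacing $\tilde\mu$ by $\mu$ costs a factor of at most $e$. Finally, $5e<14$. ∎

**The sampler.** We first bound the range of the thresholds. For $0<r\le2^{-\ell}$, replace each $\psi_j$ by $\min(\psi_j,\psi_j(r))\mathbf 1_{(0,4^\ell]}$. This preserves scale-concavity by Fact 1. It can only decrease $f$, and it does so only where some $\|x\|_j<r$.

By the Hahn–Banach theorem, $\|x\|_j\ge2^{-\ell}|\theta\cdot x|$ for some unit vector $\theta$. So the affected part of $K$ lies in $m$ slabs, and has volume at most $mr\,2^{(\ell+1)n}$. On the other hand, $f\le1$ and $\int f\ge2^{-\ell m}\mathrm{vol}(4^{-\ell}B)$. We can therefore choose $r$, with $\log(1/r)=\mathrm{poly}(n,m,\ell,\log\frac1\epsilon)$, so that at most an $\epsilon/4$ fraction of the mass is lost.

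Divide each new profile by its maximum, which is a known constant, and keep the names $\psi_j$ and $f$. Now $\psi_j(t)=\Pr[S_j\ge t]$ for a random variable $S_j\in[r,4^\ell]$. The law $\nu_j$ of $k_j\log S_j$ is admissible, and it is supported in an interval of length
$$D=n\log(4^\ell/r).$$

Consider the joint distribution proportional to $\mathbf 1[x\in K(u)]\,dx\prod_j\nu_j(du_j)$. Its $x$-marginal $\pi$ has density proportional to $f$. Its $u$-marginal is the measure $\mu$ of Lemma 3, with $w$ from Lemma 1. One step of the sampler from $x$ is as follows.

1. For each $j$ independently, draw $u_j$ from $\nu_j$ conditioned on $u_j\ge k_j\log\|x\|_j$.
2. Move to a uniformly random point of the convex body $K(u)$.

This chain is reversible with respect to $\pi$.

**Lemma 4.** *The chain has conductance at least $1/(508\,m^2D^2)$.*

*Proof.* Fix a measurable $A\subseteq K$, and let $g(u)=\mathrm{vol}(A\cap K(u))/\mathrm{vol}\,K(u)$. The stationary flow out of $A$ is $Q=\int g(1-g)\,d\mu$. By the law of total variance,
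$$\pi(A)(1-\pi(A))=\mathrm{Var}_\mu\, g+Q.$$

The intersection of $K(u)$ and $K(u')$ is $K(\min(u,u'))$, with the minimum taken coordinatewise. By Lemma 1 it contains at least an $e^{-\|u-u'\|_1}$ fraction of each body. Hence $|g(u)-g(u')|\le\|u-u'\|_1$, where $\|\cdot\|_1$ here denotes the $\ell_1$ norm.

Let $\chi(t)=3t^2-2t^3$. On $[0,1]$ we have $\chi'(t)=6t(1-t)$ and $|\chi(t)-t|\le t(1-t)$. If $g$ is smooth, then $|\nabla\chi(g)|^2\le9m\,g(1-g)$, and Lemma 3 gives
$$\mathrm{Var}_\mu\,\chi(g)\le126\,m^2D^2Q.$$
The same bound holds for our $g$. Its mollifications keep its range and Lipschitz bound, and they converge to it uniformly.

It follows that
$$\mathrm{Var}_\mu\,g\le2\,\mathrm{Var}_\mu\,\chi(g)+2\int(g-\chi(g))^2d\mu\le\big(252\,m^2D^2+\tfrac12\big)Q.$$
So $\pi(A)\le508\,m^2D^2Q$ whenever $\pi(A)\le1/2$. ∎

*Proof (of Theorem 2).* Start from the uniform distribution on $B_0=2^{-\ell}rB$, where $f$ takes its maximum value $1$. The density of this start relative to $\pi$ is at most $\mathrm{vol}\,K/\mathrm{vol}\,B_0\le e^D$.

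Make the chain lazy, which halves its conductance. Lovász and Simonovits [14] show that a lazy reversible chain of conductance $\Phi$, started from relative density at most $W$, is within $\sqrt W(1-\Phi^2/2)^t$ of stationarity after $t$ steps. So $t=O\big(m^4D^4(D+\log\frac1\epsilon)\big)$ steps give error $\epsilon/4$.

Every body $K(u)$ that occurs lies between $B_0$ and $2^\ell B$. It can therefore be sampled within error $\epsilon/(4t)$ in time polynomial in $n$, $D$ and $\log(t/\epsilon)$ [9, 15]. This proves the sampling claim.

For integration, put $Z(s)=\int_{sB}f$. Since $f$ is nonincreasing along rays, $Z((1+1/n)s)\le eZ(s)$. We know $Z(2^{-\ell}r)=\mathrm{vol}\,B_0$, and $O(D)$ such enlargements cover $K$. The reciprocal of each successive ratio is a probability of at least $1/e$. We estimate it to relative error $O(\epsilon/D)$ by running the sampler on the intersection of $K$ with the larger ball. Multiplying the estimates gives the result. ∎

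*Proof (of Theorem 1, part 1).* Let $\bar F(t)=t^{-1}\int_0^tF$. Condition (1) says that $F/\bar F$ is nonincreasing, and this ratio tends to $1$ as $t\to0$. Hence $F\le\bar F$, so $\bar F$ is nonincreasing, and so is $F=(F/\bar F)\bar F$. Thus $F$ is scale-concave.

Work in the subspace defined by the equations. Let $K$ be the part of $[-1,1]^n$ in this subspace that satisfies the constraints with fixed tolerances.

Each variable contributes the seminorm $|x_i|$, of rank at most one, with profile $F/F(0)$. Integrating out $T_g$ contributes the seminorm $\max|a\cdot x|$, taken over the constraints that use $T_g$, with profile $\Pr[T_g\ge t]$. This profile is log-concave in $\log t$, so Fact 1(a) applies to it. Discard any seminorm that vanishes identically.

The data are rational, so the size conditions of Theorem 2 hold with polynomial $\ell$. After sampling $X$, draw each $T_g$ from its prior conditioned on its constraints. ∎

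### 3.2 All Other Priors

We now prove part 2 of Theorem 1. In this section $O(\cdot)$ hides constants that depend on $F$.

**Main idea.** As in [13], we amplify a small defect by attaching many copies of it to one underlying variable. Here that variable is a tolerance. The failure of concavity gives it two preferred values, which we read as "in" and "out" of a set of vertices. Symmetric constraints then penalize adjacent vertices that are both "in".

**The basic instance.** A *gadget* is a fixed number of variables with prior $F$, together with symmetric constraints that may use one tolerance $t$. Let $M(t)$ now denote the prior probability that these constraints hold.

**Lemma 5.** *If $F$ is not even, or violates (1), then there is a gadget such that $M$ is positive and Lipschitz on $(0,\infty)$ and $\log M(e^u)$ is not concave.*

*Proof.* If (1) fails, use one variable and the constraint $|X|\le t$.

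If $F$ is not even, there is a rational $s\in(0,1)$ with $\bar x=\mathbf E[X\mid |X|\le s]\ne0$. Use $j$ variables, with the constraints $|X_i|\le s$ and $|X_1+\dots+X_j|\le t$. Since $F$ is bounded above and below by positive constants, $M$ is positive and Lipschitz, and $M(t)\ge c_jt$ for small $t$.

Suppose $\log M(e^u)$ were concave. The last bound would force all its slopes to be at most $1$, and so $M(4t)\le4M(t)$ for all $t$. For $t=j|\bar x|/2$ and $j$ a large constant, this contradicts the law of large numbers. ∎

**Lemma 6.** *For this gadget there are rationals $a$, $c$ and $0<t_0<t_-<t_+<t_1$ with $t_-+t_1<c<2t_+$, such that $g(t)=\log M(t)-a\log t$ satisfies*
$$g^+:=\max_{[t_0,t_1]}g\ >\ g^-:=\max_{[t_0,t_+]}g=\max_{[t_0,t_-]}g.$$

*Proof.* The continuous function $\log M(e^u)$ lies strictly below one of its chords somewhere. Take a maximal interval on which it does so. This gives reals $a$ and $t_0<t_1$ such that $g(t_0)=g(t_1)$ and $g$ is strictly smaller in between.

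Put $d=t_1-t_0$, $t_-=t_0+d/5$ and $t_+=t_0+3d/4$. Then $t_-+t_1<2t_+$, and we choose $c$ between these numbers. After decreasing $a$ slightly, we have
$$g(t_1)>\max_{[t_0,t_+]}g,\qquad g(t_0)>\max_{[t_-,t_+]}g.$$
These strict inequalities imply the claim, and they survive a small perturbation to rational values. ∎

**Construction of the hard instance.** Take a graph on $N$ vertices, with $N$ large. Put $k=N^2$, $k'=N^4$ and $\eta=N^{-6}$.

- Each vertex $v$ has a tolerance $T_v$, with prior density proportional to $t^{-1-ak-k'(N-1)}$ on $[t_0,t_1]$. It also has $k$ copies of the gadget, all using $T_v$.
- For each ordered pair $v\ne v'$ and each $i\le k'$ there is a variable $Y_{vv'i}$ with prior $F$, and a constraint $|Y_{vv'i}/\eta|\le T_v$.
- For each edge $vv'$ and each $i\le k'$ there are two constraints $|Y_{vv'i}\pm Y_{v'vi}|\le\eta c$.

The density of $\log T_v$ is log-linear on an interval, so this is an instance of $\mathrm{SYM}(F)$ of polynomial size.

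*Proof (of Theorem 1, part 2).* Let $p(s,t)$ be the fraction of the rectangle $[0,s]\times[0,t]$ on which the two coordinates sum to at most $c$. Then $p(s,t)=1$ if $s+t\le c$. If $s,t\ge t_+$, then $p(s,t)\le p(t_+,t_+)<1$.

There are fewer than $N^6$ variables $Y$, each confined to $[-\eta t_1,\eta t_1]$. By the Lipschitz condition, their joint prior density is constant there up to a factor $e^{O(1)}$.

Integrate out everything except the tolerances. In the coordinates $u_v=\log t_v$, the unnormalized density of the tolerances is
$$c_N\,e^{O(1)}\exp\Big(k\sum_vg(t_v)\Big)\prod_{\text{edges }vv'}p(t_v,t_{v'})^{k'}.\tag{4}$$
Here $c_N$ does not depend on the edges, and $u$ ranges over a box of volume $e^{O(N)}$.

Let $\iota$ be the independence number of the graph. Put $\Delta=g^+-g^->0$ and $W=kNg^-+k\iota\Delta$.

We first bound the integral of (4) from below. Fix a maximum independent set. Place its $u_v$ within $1/k$ of a maximizer of $g(e^u)$ over $e^u\in[t_0,t_1]$. Place the other $u_v$ within $1/k$ of a maximizer over $e^u\in[t_0,t_-]$. In both cases stay inside the stated range. Every edge then has $t_v+t_{v'}\le c$. Since $g$ is Lipschitz on $[t_0,t_1]$, this region has weight at least $c_Ne^{W-O(N\log N)}$.

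For the upper bound, let $I(t)=\{v:t_v>t_+\}$. Up to the factor $c_Ne^{O(1)}$, the density (4) is at most

- $e^W$, if $I(t)$ is a maximum independent set;
- $e^{W-k\Delta}$, if $I(t)$ is a smaller independent set;
- $e^{kNg^+}p(t_+,t_+)^{k'}\le e^{W-k\Delta}$, if $I(t)$ contains an edge.

Since $k\Delta=\Omega(N^2)$, the set $I(T)$ is a maximum independent set with probability $1-o(1)$. A sampler with error $1/4$ therefore finds one with probability at least $2/3$. This gives $\mathrm{NP}=\mathrm{RP}$.

The same estimates give
$$\log Z=\log c_N+kNg^-+k\iota\Delta\pm O(N\log N).$$
Compare an estimate of $Z$ with estimates for graphs on $N$ vertices of each known independence number, such as a clique together with isolated vertices. This determines $\iota$. So an integration algorithm gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

### 3.3 Fixed Tolerances

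One might hope that unimodality is enough when no tolerance is random. It is not.

**Theorem 3.** *Consider the common prior proportional to $\mathbf 1_{[-\delta,\delta]}+\omega\mathbf 1_{[-1,1]}$, with positive rationals $\delta<1$ and $\omega$ given in binary. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot be sampled with error $1/4$ in polynomial time under constraints of the forms $a\cdot X=0$ and $|a\cdot X|\le c$.*

**Main idea.** Following [13], we use a linear code over the reals. Here its job is to force a block of variables to be all narrow or all wide.

*Proof.* Given a graph on $N$ vertices, put $d=N^4$, $\delta=4^{-d^3}$, $\lambda=1+N^{-2}$ and $\omega=\lambda\sqrt\delta$. Let $\Lambda=\lambda^{2d}=e^{\Theta(N^2)}$.

For each vertex $v$, take a block $x_v$ of $2d$ variables. Constrain it to equal $(P(1),\dots,P(2d))$ for some polynomial $P$ of degree less than $d$. For each edge $vv'$ impose $\|x_v\|_\infty+\|x_{v'}\|_\infty\le4/3$, which is a list of symmetric constraints.

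Expanding the prior labels each variable *narrow* (range $\delta$, weight $1$) or *wide* (range $1$, weight $\omega$). Consider one block, ignoring the edges. Let $V_S$ be its feasible volume, measured in the coefficients of $P$, when $S$ is the set of wide variables. Write $V$ for the all-wide volume. Then $V_\emptyset=\delta^dV$.

Coefficients of absolute value at most $(2d)^{-d}$ are feasible in the all-wide case, so $V\ge2^d(2d)^{-d^2}$. Any $d$ of the variables are related to the coefficients by a Vandermonde matrix with nonzero integer determinant. Choosing as many narrow variables as possible gives
$$V_S\le2^d\delta^{\min(d,\,2d-|S|)}.$$

Measure block weights $\omega^{|S|}V_S$ in units of $\delta^dV$. An all-narrow block has weight $1$, and an all-wide block has weight $\Lambda$. All mixed labelings of a block together have weight at most $4^d(2d)^{d^2}\Lambda\sqrt\delta=2^{-\Omega(d^3)}$. So the labelings of the whole instance that contain a mixed block have total weight $o(1)$.

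Otherwise, let $I$ be the set of wide blocks. If $I$ is independent, the edge constraints hold automatically, and the weight is $\Lambda^{|I|}$. If $I$ contains an edge, one of its two blocks must have norm at most $2/3$. The weight is then at most $2(2/3)^d\Lambda^N$, which sums to $o(1)$ over all $I$.

Since $\Lambda/2^N\to\infty$, the set $I$ is a maximum independent set with probability $1-o(1)$. Given such an $I$, it equals $\{v:\|x_v\|_\infty>2/3\}$ with probability at least $1-N(2/3)^d$. A sampler therefore finds a maximum independent set. ∎

## 4 Conclusions and Open Problems

Under symmetric constraints with random tolerances, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the tractable priors satisfying the Lipschitz condition are exactly the scale-concave ones. What matters is evenness together with concavity of the logarithm of the distribution function on a logarithmic scale. In particular, the usual heavy-tailed error models are tractable for any number of variables.

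When all tolerances are fixed, scale-concavity remains sufficient and unimodality is not. Scale-concavity is not necessary in that case, since every log-concave prior is then tractable. The exact boundary for fixed tolerances is open.

Our running time is a polynomial of high degree, and we have not tried to reduce it. It would also be useful to know how far the constraints can be moved off center before a product of Cauchy priors becomes hard to sample.
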